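# On locating dendritic noise sources from the power spectrum of the soma potential: uniqueness and optimal resolution in linear cable theory

Claude

*Autonomous unpublished manuscript*

## Abstract

The power spectral density (PSD) of the soma potential is often used to argue about where a neuron's noise is generated. We determine how much it can reveal. The neuron is a known finite tree of cylinders with a lumped soma and a uniform passive membrane. It is driven by independent current sources that share a known spectrum and have an arbitrary spatial distribution.

We prove that the somatic PSD on any frequency interval determines this distribution on every branch if and only if no eigenmode of the cable equation vanishes at the soma. For every branching pattern and almost every choice of lengths, we also find the exact order of stability. If the PSD transfer function is known to within $\varepsilon$ up to frequency $\Omega$, the worst-case error in bounded Lipschitz distance is of order $[\log(2+\ell/\sqrt\Omega)/\ell]^{1/2}$, where $\ell=\log(1/\varepsilon)$. For white Gaussian sources on these trees, the minimax error from a recording of duration $D$ is of order $(\log D)^{-1/2}$.

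The assumption of independence cannot be dropped. On every tree, homogeneous input with sufficiently small constant coherence has exactly the somatic PSD of some population of independent sources. On the ball and stick neuron this holds for every constant coherence.

## Popular summary

An electrode in the cell body picks up the summed noise of thousands of channels and synapses. Its power spectrum is a single curve with no phase information, so one might expect it to say at most how far away the sources are. In the standard passive model, with known morphology and independent sources of known spectrum, it says much more. For almost every dendritic tree, the exact curve fixes the source strength at every point of every branch. The information is fragile, however, and we calculate the rate at which measurement error destroys it. We also show that correlated input can be imitated perfectly by independent sources in different places.

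## I. Introduction

Subthreshold voltage spectra often resemble power laws. Their origin has been sought in ion channels, in synapses and in the membrane itself [1–3]. Cable theory [4] predicts the spectrum once the sources are specified [5,6]. Pettersen, Lindén, Tetzlaff and Einevoll [1] carried out this calculation for a ball and stick neuron. From the resulting exponents they suggested that the dominant high-frequency sources are homogeneous, uncorrelated and pink. They also pointed out that exponents alone do not settle whether the input is correlated.

Behind this argument lies an inverse problem. Given the whole spectrum of a branched neuron, which properties of the sources follow from it, and how accurately?

Earlier inverse results use different data. Coefficients of cable and heat equations on trees have been recovered from measurements at all, or all but one, of the boundary vertices [7,8]. Random sources of waves have been recovered from boundary statistics on an interval [9] and from correlations on a surrounding surface [10]. Finitely many point sources in a stochastic parabolic equation are determined by boundary traces [11]. On an interval, one passive trace can determine a coefficient and an initial state [12].

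Closest to the present work is the theorem of Dáger and Zuazua [13] that a network of strings is spectrally controllable from one end exactly when no eigenfunction is invisible there. Their condition turns out to be the right one here too. Their theorem concerns signals that are linear in the transfer function. A PSD is a mixture of squared moduli of transfer functions, and both directions of the equivalence require a different proof. We know of no earlier uniqueness or stability theorem for this problem on a tree.

Our method moves the point of observation outward from the soma. At a branch point, the contributions of the branches are separated by their poles. Along a cylinder, the spectrum confines the Laplace transform of the source on two perpendicular lines. The main difficulty is that repeating a logarithmic estimate would lose a further logarithm at every branch point. We avoid this by representing the interference between sister branches as the spectrum of an explicit source density. The same representation gives the necessity of the condition and the imitation of correlated input.

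The derivations are collected in Models. In Results we use them to treat uniqueness, resolution, finite recordings and coherence, in that order. The Discussion returns to the origin of the noise and to the passive approximation.

## II. Models

### A. Cable equation for a dendritic tree

Length is measured in local length constants and time in membrane time constants. The dimensionless angular frequency is $W$.

The tree $\mathcal T$ consists of a soma $o$ with conductance $B>0$ and a finite, nonempty set of cylindrical sticks. Stick $e$ is an interval $[0,L_e]$, oriented away from the soma, with infinite-stick conductance $g_e>0$. Sticks starting at $o$ are *stems*. Those starting at the distal end of $e$ are its *daughters*, and sticks starting at the same vertex are *sisters*. A stick may have any number of daughters, so stepwise taper is included.

Membrane area is proportional to the measure
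$$m=B\delta_o+\sum_e g_e\,dx .$$
The cable equation is $\partial_tV+AV=I$. Here $A$ is the self-adjoint operator on $L^2(m)$ with quadratic form
$$\sum_e g_e\int|V'|^2dx+\int|V|^2dm$$
on continuous, stickwise $H^1$ functions. Thus $AV=V-V''$ on the sticks, current is conserved at junctions, and tips are sealed. We call an eigenfunction of $A$ a *mode*, and a *silent mode* if it vanishes at $o$.

The transfer function $T(x,z)$ from $x$ to the soma is the kernel of $(A+z)^{-1}$ at $(o,x)$. Independent sources with common PSD $s(W)>0$, distributed according to a finite positive measure $\rho$, give the somatic PSD $s(W)H_\rho(W)$, where
$$H_\rho(W)=\int_{\mathcal T}|T(x,iW)|^2\,\rho(dx). \tag{1}$$
We extend (1) linearly to signed measures. Errors are measured in the bounded Lipschitz norm
$$\|\sigma\|_{\rm BL}=\sup\Big\{\Big|\int\varphi\,d\sigma\Big| : |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\}.$$
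On probability measures this gives a distance equivalent to the Wasserstein-1 distance.

Throughout, $\tilde h(z)=h(-z)$, $q=\sqrt{1+z}$ and $p=\sqrt{1-z}$. Positive constants $c,C$ depend on the tree and may change from line to line. We write $\mathcal A$ for the algebra of entire functions with a bound $|h(z)|\le Ce^{C|z|^{1/2}}$.

### B. Branch with a single current input

The *branch* $\mathcal T_e$ consists of $(0,L_e]$ and everything distal to it. Let $A_e$ be the cable operator on this branch with its proximal end clamped to zero. Let $\Sigma_e\subset(1,\infty)$ be its eigenvalues, listed with multiplicity, and put
$$\Sigma=\bigcup_e\Sigma_e,\qquad \Pi_e(z)=\prod_{\mu\in\Sigma_e}(1-z^2/\mu^2).$$
Note that $\Pi_e(iW)\ge1$.

Clamping all vertices changes the form domain by finite codimension and leaves the eigenvalues $1+(\pi n/L_j)^2$. Hence each unit interval contains at most a fixed number $n_0$ of the values $\sqrt\mu$. In particular, for large $R$ the interval $[R,2R]$ contains a radius at distance at least $1$ from $\Sigma$. We call the corresponding circle about $0$ *good*.

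Let $\psi_e(x,z)$ solve $\psi''=q^2\psi$ on the branch, with the junction and tip conditions and with value $1$ at the proximal end. Define
$$y_e=-\psi_e'(0,z),\qquad \theta_e=\psi_e(L_e,z),\qquad Y_e=\sum_j\kappa_jy_j,\quad \kappa_j=g_j/g_e,$$
where $j$ runs over the daughters of $e$. Then
$$1/\theta_e=\cosh qL_e+(Y_e/q)\sinh qL_e .$$
On the branch of a stem $j$ we have
$$T=\psi_j/Y,\qquad Y=B(1+z)+\sum_{\text{stems}}g_iy_i ,$$
and $T(o,z)=1/Y$ is the input impedance.

**Lemma 1.**

(a) *The functions $\psi_e$ and $y_e$ have at most simple poles, located in $-\Sigma_e$, and are polynomially bounded on good circles. The functions $\Pi_e$, $\Pi_ey_e$, $\Pi_ey_e\tilde y_e$ and $\Pi_e\psi_e\tilde\psi_e$ belong to $\mathcal A$. All bounds are uniform in $x$, and*
$$|\Pi_e(z)|\ge ce^{-C|z|^{1/2}}\min\{1,\operatorname{dist}(z,\pm\Sigma_e)\}^{2n_0}. \tag{2}$$

(b) *For $|\arg z|\le3\pi/4$, with $|x|$ the distance from the proximal end,*
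$$y_e=q\big(1+O(e^{-2L_e\operatorname{Re}q})\big),\qquad |\psi_e|+|\psi_e'/q|\le Ce^{-|x|\operatorname{Re}q}. \tag{3}$$
*On the imaginary axis, $\operatorname{Re}(y_e/q)\ge0$.*

(c) *Let $\phi_\mu$ be real orthonormal eigenfunctions of $A_e$ and put $\omega_{e\mu}=g_e\phi_\mu'(0)^2$. Then $\sum_\mu\omega_{e\mu}/\mu^2<\infty$, and*
$$d_e(z,\zeta):=\frac{y_e(z)-y_e(\zeta)}{z-\zeta}=\sum_{\mu\in\Sigma_e}\frac{\omega_{e\mu}}{(\mu+z)(\mu+\zeta)}. \tag{4}$$

*Proof.* (a) We have
$$\psi_e=1-(1+z)(A_e+z)^{-1}1,\qquad g_ey_e=(1+z)\int\psi_e\,dm .$$
Since $\|V\|_\infty\le C\|A_eV\|_2$, the statements on poles and good circles follow. The counting bound gives $\Pi_e\in\mathcal A$, and the maximum principle gives the other memberships.

For (2), we may assume $\operatorname{Re}z\ge0$ and $r=|z|\ge1$. Then $|1+z/\mu|\ge1$. The factors $|1-z/\mu|$ with $\mu>2r$ have product at least
$$\exp\Big(-2r\sum_{\mu>2r}\mu^{-1}\Big)\ge e^{-C\sqrt r}.$$
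Each remaining factor is at least $|\sqrt\mu-\sqrt r|/(2\sqrt r)$. Those with $|\sqrt\mu-\sqrt r|\ge1$ therefore have product at least
$$\prod_{1\le k\le\sqrt r}\Big(\frac{k}{2\sqrt r}\Big)^{2n_0}\ge e^{-C\sqrt r}.$$
At most $2n_0$ factors are left, each at least $\operatorname{dist}(z,\Sigma_e)/(2r)$.

(b) On the stick $e$,
$$\psi_e=\frac{e^{-qx}+R_ee^{-q(2L_e-x)}}{1+R_ee^{-2qL_e}},\qquad R_e=\frac{q-Y_e}{q+Y_e}.$$
By induction from the tips, $Y_e/q\to\sum_j\kappa_j\ge0$ in the sector, so $R_e$ is bounded for large $z$. This proves (3) for large $z$, and compactness does the rest. The last claim follows from
$$g_ey_e=\int(|\psi_e'|^2+q^2|\psi_e|^2)\,dm .$$

(c) Green's identity gives $g_ed_e=\int\psi_e(\cdot,z)\psi_e(\cdot,\zeta)\,dm$ and $\int\psi_e\phi_\mu\,dm=g_e\phi_\mu'(0)/(\mu+z)$. Apply Parseval's identity. ∎

Two distinct sisters $i,j$ *resonate* if $\Sigma_i\cap\Sigma_j\ne\emptyset$. The tree is *separated* if, for all distinct sisters,
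$$|\mu-\mu'|\ge ce^{-C\sqrt\mu}\qquad(\mu\in\Sigma_i,\ \mu'\in\Sigma_j). \tag{5}$$
Unbranched neurons are trivially separated. The equivalence in the next lemma is familiar from networks of strings [13].

**Lemma 2.**

(a) *A silent mode exists if and only if two sisters resonate. In that case there are distinct sisters $i,j$ for which $y_i$ and $y_j$ have a common pole.*

(b) *For every branching pattern and all conductances, the tree is separated for Lebesgue almost every vector of lengths.*

*Proof.* (a) Let $\phi$ be a silent mode, or an eigenfunction of some $A_e$ with $\phi'(0)=0$. Among the sticks on which $\phi\not\equiv0$, choose one, $i$, with the fewest ancestors. At its proximal vertex, $\phi=0$ and $\sum_jg_j\phi_j'(0)=0$, while $\phi_i'(0)\neq0$. So $\phi$ is also nonzero on a sister of $i$, and these two resonate. In the second case they lie beyond $e$.

Conversely, choose a resonating pair $i,j$ with the most ancestors. By what was just shown, every eigenfunction of $A_i$ or $A_j$ has $\phi'(0)\ne0$. By (4), the common eigenvalue gives a common pole. Combine the two eigenfunctions so that their currents cancel at the shared vertex, and extend by zero. The result is a silent mode.

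(b) Write $\Sigma_i=\{1+k_n^2\}$ and $\Sigma_j=\{1+k_{n'}'^2\}$. Dividing all lengths in $\mathcal T_i$ by $t$ replaces $k_n$ by $tk_n$. The set of $t$ with $|tk_n-k'_{n'}|<(nn')^{-2}$ has measure at most $2(nn')^{-2}/k_1$, and exact coincidences occur for only countably many $t$. By Borel–Cantelli, almost every $t$ satisfies $|tk_n-k'_{n'}|\ge c(t)(nn')^{-2}$ for all $n,n'$. When $|\mu-\mu'|\le1$ we have $n,n'\le C\sqrt\mu$, so (5) holds. Fubini's theorem in polar coordinates completes the proof. ∎

### C. Branch with spatially distributed input

For a complex measure $\sigma$, put
$$F_e[\sigma]=\int_{\mathcal T_e}\psi_e\tilde\psi_e\,d\sigma,\qquad F_o[\sigma]=\sigma\{o\}+\sum_{\text{stems}}F_j[\sigma].$$
These are even meromorphic functions of $z$, and
$$F_o[\sigma](iW)=|Y(iW)|^2H_\sigma(W),\qquad F_e[\sigma]=\int_{(0,L_e]}\psi_e\tilde\psi_e\,d\sigma+\theta_e\tilde\theta_e\sum_jF_j[\sigma]. \tag{6}$$
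By (3), $F_e[\sigma](iW)$ is bounded by a constant times the total variation of $\sigma$, and tends to $0$ as $W\to\infty$.

We next construct sources with prescribed spectra. The tilde acts only on $z$. Let $\mathcal S=\{|\arg\zeta|\le\pi/4\}\cup\{0\}$. In this subsection measures are normed by the supremum of their density.

**Lemma 3.** *For each stick $e$ there are complex measures $\nu_e(\zeta)$ on $\mathcal T_e$ with bounded density, holomorphic in $\zeta\notin-\Sigma$ and bounded on $\mathcal S$, such that*
$$F_e[\nu_e(\zeta)]=d_e+\tilde d_e. \tag{7}$$
*For sisters $i,j$, with $i=j$ allowed, there are measures $\eta_{ji}(\zeta)$ on $\mathcal T_j$ with the same regularity such that*
$$F_j[\eta_{ji}(\zeta)]+F_i[\eta_{ij}(\zeta)]=d_j\tilde d_i+\tilde d_jd_i. \tag{8}$$

*Proof.* We argue by induction from the tips.

*Construction of $\eta$.* Suppose $\nu_i$ and $\nu_j$ have been constructed, and set
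$$\eta_{ji}(\zeta)=\sum_{\mu'\in\Sigma_i}\frac{\omega_{i\mu'}}{\mu'+\zeta}\,\frac{\nu_j(\zeta)-\nu_j(\mu')}{\mu'-\zeta}.$$
The $\nu_j(\mu')$ are bounded, so the series converges locally uniformly.

On $\mathcal S$ the divided difference has norm at most $C/\mu'$. This is immediate outside the disc $|\zeta-\mu'|<\mu'/2$, which lies in $\mathcal S$, and follows inside it by the maximum principle. Also $|\mu'+\zeta|\ge\mu'$ on $\mathcal S$. Hence $\eta_{ji}$ is bounded there.

By (4) and (7),
$$F_j[\eta_{ji}]=\sum_{\mu\in\Sigma_j}\sum_{\mu'\in\Sigma_i}\frac{\omega_{j\mu}\omega_{i\mu'}}{(\mu+\zeta)(\mu'+\zeta)(\mu+\mu')}\Big(\frac1{\mu+z}+\frac1{\mu-z}\Big).$$
Now (8) follows from
$$\frac1{\mu+\mu'}\Big(\frac1{\mu+z}+\frac1{\mu'-z}\Big)=\frac1{(\mu+z)(\mu'-z)}.$$

*Construction of $\nu_e$.* Assume the lemma for the daughters of $e$. Write $\{f,h\}=fh'-f'h$, $\psi=\psi_e(\cdot,z)$ and $\psi^\zeta=\psi_e(\cdot,\zeta)$. For any solution of $\chi''=(1-\zeta)\chi$ on the stick, put
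$$\Phi=\frac{\{\psi,\psi^\zeta\}\{\tilde\psi,\chi\}}{z-\zeta}+(z\to-z).$$
The $x$-derivative of the first term is $-\psi\tilde\psi\{\psi^\zeta,\chi\}+\psi^\zeta\chi\{\psi,\tilde\psi\}$. The last Wronskian is odd in $z$, so
$$\int_0^{L_e}2\{\psi^\zeta,\chi\}\,\psi\tilde\psi\,dx=\Phi(0)-\Phi(L_e). \tag{9}$$

Choose $\chi(0)=0$ and $\chi'(0)=1$. Put $a=(\psi^\zeta\chi)(L_e)$ and $b=(\psi^\zeta\chi')(L_e)$. Then $\Phi(0)=d_e+\tilde d_e$, and
$$\frac{\Phi(L_e)}{\theta_e\tilde\theta_e}=b\sum_j\kappa_j(d_j+\tilde d_j)+a\sum_{i,j}\kappa_i\kappa_j(d_j\tilde y_i+\tilde d_iy_j).$$
The definition of $d_j$ gives
$$d_j\tilde y_i+\tilde d_iy_j=y_i(\zeta)d_j+y_j(\zeta)\tilde d_i-2\zeta d_j\tilde d_i .$$
Define $\nu_e=2\{\psi^\zeta,\chi\}\,dx$ on $e$, and on each daughter branch $\mathcal T_j$ define
$$\nu_e=\kappa_j\Big[\big(b+aY_e(\zeta)\big)\nu_j-2\zeta a\sum_i\kappa_i\eta_{ji}\Big].$$
By (7) and (8) for the daughters, $\theta_e\tilde\theta_e\sum_jF_j[\nu_e]=\Phi(L_e)$. With (6) and (9), this proves (7) for $e$.

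For large $\zeta\in\mathcal S$ we have
$$\operatorname{Re}\sqrt{1+\zeta}-|\operatorname{Re}\sqrt{1-\zeta}|\ge c|\zeta|^{1/2}.$$
By (3), $\{\psi^\zeta,\chi\}$ is therefore bounded, and $a,b=O(e^{-c|\zeta|^{1/2}})$. Thus $\nu_e$ is bounded on $\mathcal S$. ∎

### D. Moving the point of observation

On a stick, $\psi\tilde\psi$ is a combination of four exponentials $e^{-ux}$ with $u=\pm q\pm p$. These are the roots of
$$u^2(4-u^2)=4z^2 .$$
Let $U_r$ be the set of all such roots for $|z|\le r$. For $r\ge2$ it contains the disc $|u|\le\sqrt r$ and lies in the disc $|u|\le2\sqrt{1+r}$.

For $f$ holomorphic near $U_r$ and a function $y(z)$, define
$$[f;y]=\frac14\sum_{a,b=\pm1}\Big(1+a\frac yq\Big)\Big(1+b\frac{\tilde y}p\Big)f(aq+bp),\qquad M_f(z)=\max_{a,b}|f(aq+bp)| .$$
The bracket is even in $z$ and does not depend on the choice of square roots. It is a combination of $1,y,\tilde y,y\tilde y$ with coefficients holomorphic for $|z|\le r$. The coefficient of $y\tilde y$ is
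$$Q_f=\frac1{4pq}\sum_{a,b=\pm1}ab\,f(aq+bp).$$
An even holomorphic function $G(z)$ is a function of $z^2$, and hence defines a function $G^\sharp(u)$. It satisfies $[G^\sharp;y]=G$ and $M_{G^\sharp}=|G|$.

*Along a stick.* On $e$ we have
$$\psi_e\tilde\psi_e(x)=[e^{-ux};y_e]=\theta_e\tilde\theta_e\,[e^{u(L_e-x)};Y_e].$$
The second equality holds separately for each of the four terms. Hence
$$F_e[\sigma]+[f;y_e]=\theta_e\tilde\theta_e\Big([f^*;Y_e]+\sum_jF_j[\sigma]\Big), \tag{10}$$
where
$$f^*(u)=e^{uL_e}\Big(f(u)+\int_{(0,L_e]}e^{-ux}\,d\sigma\Big). \tag{11}$$

*Across a junction.* Suppose $e$ has daughters. Put $\kappa=\sum_j\kappa_j$ and $u'=\sqrt{4-u^2}$, and define
$$Jf(u)=\tfrac{(1+\kappa)^2}4f(u)+\tfrac{1-\kappa^2}4\big(f(u')+f(-u')\big)+\tfrac{(1-\kappa)^2}4f(-u).$$
This function is holomorphic, and $M_{Jf}\le CM_f$. The identity
$$1+\kappa t=\tfrac{1+\kappa}2(1+t)+\tfrac{1-\kappa}2(1-t)$$
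gives $[f;\kappa y]=[Jf;y]$. Now $Y_e$ is the mean of the $\kappa y_j$ with weights $\kappa_j/\kappa$. The formula for a covariance therefore gives
$$[f;Y_e]=\sum_j\frac{\kappa_j}\kappa[Jf;y_j]-\Lambda_f,\qquad \Lambda_f=Q_f\sum_{i<j}\kappa_i\kappa_j(y_i-y_j)(\tilde y_i-\tilde y_j). \tag{12}$$
The term $\Lambda_f$ is the interference between sister branches.

**Lemma 4.**

(a) *For $z=iW$, three of the four roots $u$ have $\operatorname{Re}u\le0$. With the maximum taken over these three,*
$$M_f(iW)\le C\big(|[f;Y_e](iW)|+\max|f(u)|\big).$$

(b) *Suppose $M_f\le M_1$ for $|z|\le r$, and $M_f\le M_0\le M_1$ on the imaginary diameter. Then*
$$M_f(z)\le M_0(M_1/M_0)^{C|\operatorname{Re}z|/r}\qquad(|z|\le r/2).$$

*Proof.* (a) Here $p=\bar q$, so the roots are $\pm2\operatorname{Re}q$ and $\pm2i\operatorname{Im}q$. The coefficient of $f(2\operatorname{Re}q)$ is $|1+Y_e/q|^2/4$. By Lemma 1(b), it is at least $1/4$ and the other coefficients are bounded.

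(b) Away from $z=\pm1$, $\log M_f$ is locally the maximum of four subharmonic functions. The two exceptional points are removable because $M_f$ is continuous. Apply the two-constants theorem in each half-disc. For $|z|\le r/2$, the arc has harmonic measure at most $C|\operatorname{Re}z|/r$. ∎

### E. From small spectra to small sources

**Proposition 5.** *Let the tree be separated, and let $\sigma$ be a signed measure of total variation at most $2$. If $K\ge1$ and*
$$\Big|F_o[\sigma]\prod_{\text{stems}}\Pi_j\Big|\le e^{-K}\qquad\text{for }|z|\le K^2,$$
*then $\|\sigma\|_{\rm BL}\le CK^{-1/2}$.*

*Proof.* We may assume that $K$ is large. All constants are independent of $K$ and $\sigma$. "The disc" means $|z|\le cK^2$, where $c$ will be decreased finitely many times.

Call a function *small* if it is holomorphic and $O(e^{-c'K})$ on the disc for some $c'>0$. After shrinking the disc, two rules apply.

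- The product of a small function and a fixed element of $\mathcal A$ is small.
- If $h$ is holomorphic and $\Pi_eh$ is small, then $h$ is small. This follows from (2) on a good circle and the maximum principle.

Call $f$ *local* if it is holomorphic on $U_{cK^2}$ and $M_f(z)\le Ce^{C|\operatorname{Re}z|/K}$ on the disc. By Lemma 4(b), it suffices that $M_f\le e^{CK}$ on the disc and $M_f\le C$ on its imaginary diameter. Cauchy's estimate on circles of radius $\sqrt K$ shows that a local function satisfies
$$|f^{(n)}(u)|\le CK^{-n/2}e^{C|u|^2/K}\qquad(|u|\le cK,\ 0\le n\le3). \tag{13}$$
It thus behaves like the Laplace transform of a source of width $K^{-1/2}$.

**Step 1: separating sisters.** Let $j$ run over the sticks starting at one vertex, and put $\Pi=\prod_j\Pi_j$. Suppose that even functions $X_j$, $X_0$, $E$ satisfy the following on the disc:

- $\Pi_jX_j$ is holomorphic and $O(e^{CK})$, and $X_j$ is $O(1)$ on the imaginary diameter;
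- $\sum_jX_j=X_0+E$, where $X_0$ is holomorphic and $\Pi E$ is small.

We claim that there are local functions $f_j^\circ$ for which $\Pi_j(X_j+[f_j^\circ;y_j])$ is small.

Put $\Pi^{(j)}=\Pi/\Pi_j$. By (2) and (5),
$$|\Pi_j|+|\Pi^{(j)}|\ge ce^{-C|z|^{1/2}}.$$
Hörmander's theorem [14] states that finitely many elements of $\mathcal A$ generate the unit ideal if the sum of their moduli has such a lower bound. So there are $P_1,P_2\in\mathcal A$ with $P_1\Pi_j+P_2\Pi^{(j)}=1$. Taking even parts, we may assume that they are even.

Put $E_j=P_2\Pi^{(j)}E$. Then $\Pi_jE_j$ is small, and
$$G_j:=X_j-E_j=P_1\Pi_jX_j+P_2\Pi^{(j)}\Big(X_0-\sum_{i\ne j}X_i\Big)$$
is even and holomorphic. It is bounded on the imaginary diameter. By (2) it is $O(e^{CK})$ on a good circle, and hence inside. So $f_j^\circ=-G_j^\sharp$ is local and has the required property.

**Step 2: passing along a stick.** We prove the following by induction outward from the soma.

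> For each stick $e$ there are a local function $f_e$ and a complex measure $\sigma_e$ on $\mathcal T_e$, within $C/K$ of $\sigma|_{\mathcal T_e}$ in total variation, such that $\Pi_e\big(F_e[\sigma_e]+[f_e;y_e]\big)$ is small.

For stems, apply Step 1 with $X_j=F_j[\sigma]$, $X_0=-\sigma\{o\}$ and $E=F_o[\sigma]$.

Assume the statement for $e$. Form $f_e^*$ from $f_e$ and $\sigma_e$ by (11). Let $\Pi$ now be the product over the daughters, equal to $1$ at a tip, and put
$$E_e^*=[f_e^*;Y_e]+\sum_jF_j[\sigma_e].$$
The function $\Pi E_e^*$ is holomorphic, and $\Pi/(\theta_e\tilde\theta_e)\in\mathcal A$. By (10) and the two rules, $\Pi E_e^*$ is small.

Consequently $[f_e^*;Y_e]$ is bounded on the imaginary diameter. At the three roots with $\operatorname{Re}u\le0$, (11) gives $|f_e^*(u)|\le M_{f_e}(iW)+C\le C$. Lemma 4(a) then bounds $M_{f_e^*}$ on that diameter. Also $M_{f_e^*}\le e^{CK}$ on the disc. Hence $f_e^*$ is local.

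**Step 3: passing a junction.** Suppose $e$ has daughters, and write $f=f_e^*$. Since
$$Q_f=\frac14\int_{-1}^1\!\int_{-1}^1f''(aq+bp)\,da\,db,$$
(13) gives $|Q_f(z)|\le CK^{-1}e^{C|z|/K}$ on the disc. Write
$$\Lambda_f=\sum_jy_j\tilde k_j,\qquad k_j=\kappa_jQ_f\sum_i\kappa_i(y_j-y_i).$$
By (3), $y_j-y_i=O(e^{-c|z|^{1/2}})$ for $|\arg z|\le3\pi/4$. Take $R$ to be a sufficiently small constant multiple of $K^2$. Then this decay dominates the growth of $Q_f$, and
$$|k_j(w)|\le CK^{-1}e^{-c|w|^{1/2}}\qquad(|w|\le R,\ |\arg w|\le3\pi/4). \tag{14}$$

The positively oriented boundary of this sector consists of two radii, together denoted $\Gamma_0$, and an arc $\Gamma_1$. Since $-\Gamma_0\subset\mathcal S$, Lemma 3 and (14) show that the measure
$$\tau_j=\frac1{2\pi i}\int_{\Gamma_0}k_j(w)\,\nu_j(-w)\,dw$$
has total variation at most $C/K$.

We compare residues at $z=-\mu$ for $\mu\le R/2$. By (4), each occurrence of $\mu$ in $\Sigma_j$ contributes $-\omega_{j\mu}k_j(\mu)$ to the residue of $\Lambda_f$. By (7) and Cauchy's formula, its contribution to the residue of $\Lambda_f-\sum_iF_i[\tau_i]$ is
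$$\omega_{j\mu}\Big(-k_j(\mu)+\frac1{2\pi i}\int_{\Gamma_0}\frac{k_j(w)}{w-\mu}\,dw\Big)=-\frac{\omega_{j\mu}}{2\pi i}\int_{\Gamma_1}\frac{k_j(w)}{w-\mu}\,dw=O(\omega_{j\mu}e^{-cK}).$$
Since $\sum_{\mu\le R}\omega_{j\mu}\le CR^2$, the residues $r_\mu$ satisfy $\sum|r_\mu|=O(e^{-cK})$. The function is even and its poles are simple. Therefore
$$\Lambda_f-\sum_jF_j[\tau_j]=X_0+E',\qquad E'=\sum_{\mu\le R/2}\frac{2\mu r_\mu}{\mu^2-z^2},$$
with $X_0$ holomorphic for $|z|<R/2$. The functions $\Pi/(1-z^2/\mu^2)$ are bounded by $Ce^{C|z|^{1/2}}$ uniformly in $\mu$. So $\Pi E'$ is small on a smaller disc.

Now set
$$\sigma_j=\sigma_e|_{\mathcal T_j}-\tau_j,\qquad X_j=F_j[\sigma_j]+\frac{\kappa_j}{\kappa}[Jf;y_j].$$
By (12), $\sum_jX_j=X_0+E'+E_e^*$. Lemma 1 and the locality of $Jf$ give the remaining hypotheses of Step 1. The induction is completed by taking $f_j=(\kappa_j/\kappa)Jf+f_j^\circ$.

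**Step 4: reading off the source.** Fix a smooth function $\vartheta$ supported in $(-1,1)$ with $\vartheta(0)=1$. For local $f$, let $h_f$ be the function on $\mathbb R$ with Fourier transform $f(i\xi)\vartheta(\xi/\sqrt K)$. Three integrations by parts and (13) give
$$|h_f(x)|\le C\sqrt K\,(1+\sqrt K|x|)^{-3}.$$
Thus $\int h_f=f(0)$ and $\int|x||h_f|\,dx\le CK^{-1/2}$. By (11),
$$(\sigma_e|_{(0,L_e]})*h_1=h_{f_e^*}(\cdot-L_e)-h_{f_e}.$$

Let $\varphi$ be a test function for the norm $\|\cdot\|_{\rm BL}$. Extend its restriction to $e$ by constants to $\mathbb R$, and integrate it against the last identity. We obtain
$$\int_{(0,L_e]}\varphi\,d\sigma=f_e^*(0)\varphi(L_e)-f_e(0)\varphi(0)+O(K^{-1/2}). \tag{15}$$

At $z=0$ the roots $u$ lie in $\{0,\pm2\}$, and the four coefficients of the bracket sum to $1$. By (13), a bracket of a local function $f$ therefore equals $f(0)+O(K^{-1/2})$ at $z=0$. Evaluating the inductive statement and $E_e^*$ there gives
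$$f_j(0)=-F_j[\sigma](0)+O(K^{-1/2}),\qquad f_e^*(0)=-\sum_jF_j[\sigma](0)+O(K^{-1/2}).$$
Hence $f_e^*(0)-\sum_jf_j(0)=O(K^{-1/2})$ at every junction and tip. Likewise $\sigma\{o\}-\sum_{\text{stems}}f_j(0)=O(K^{-1/2})$.

Sum (15) over the sticks and add $\sigma\{o\}\varphi(o)$. The vertex terms cancel up to $O(K^{-1/2})$, which proves the proposition. ∎

## III. Results

### A. When the somatic PSD determines the sources

**Theorem 1.** *For a tree as in Sec. II A and any frequency interval of positive length, the following are equivalent.*

1. *The restriction of $H_\rho$ to the interval determines the finite positive measure $\rho$.*
2. *The tree has no silent mode.*

*If there is a silent mode, even the homogeneous distribution $m$ shares its entire spectrum with other positive distributions.*

*Proof.* Suppose there is no silent mode, and let $H_\sigma=0$ on the interval for a signed measure $\sigma$. By (6) and analytic continuation,
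$$\sigma\{v\}+\sum_{e\text{ starting at }v}F_e[\sigma]\equiv0 \tag{16}$$
holds at $v=o$.

Assume (16) at some vertex $v$. By Lemma 2, the functions $F_e[\sigma]$ in the sum have disjoint sets of poles, so each is entire. Each is polynomially bounded on good circles and tends to zero along the imaginary axis. Hence each vanishes, and $\sigma\{v\}=0$.

Fix one such $e$ and apply (10) with $f=0$. The function
$$f^*(u)=\int_{(0,L_e]}e^{u(L_e-x)}\,d\sigma$$
is bounded for $\operatorname{Re}u\le0$, and $[f^*;Y_e]=-\sum_jF_j[\sigma]$ is bounded on the imaginary axis. By Lemma 4(a), $M_{f^*}$ is bounded on that axis. Since $M_{f^*}\le Ce^{C|z|^{1/2}}$, Lemma 4(b) with $r\to\infty$ shows that $f^*$ is bounded, hence constant.

By uniqueness of Fourier transforms, $\sigma$ vanishes on $(0,L_e)$, and $f^*$ equals its mass at the distal vertex. So (16) holds at that vertex. Induction gives $\sigma=0$.

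Conversely, suppose there is a silent mode. By Lemma 2, some distinct sisters $i,j$ have a common pole $-\mu$ of $y_i$ and $y_j$. Take the residue of (7) at $\zeta=-\mu$, normalize, and take real parts. By (4), this gives real measures $\sigma_i,\sigma_j$ with bounded densities on the two branches such that
$$F_i[\sigma_i](iW)=F_j[\sigma_j](iW)=\frac1{\mu^2+W^2}.$$
The measure $\sigma=\sigma_i-\sigma_j$ is nonzero and $H_\sigma=0$. For small $t$, the measure $m+t\sigma$ is positive and has the spectrum of $m$. ∎

The theorem also gives a test of homogeneity, and separates a synaptic-like population from a population with an unknown power law.

**Corollary.** *Suppose there is no silent mode.*

(a) *The measure $\rho$ is a multiple of $m$ if and only if $H_\rho(W)$ is a constant multiple of $-W^{-1}\operatorname{Im}T(o,iW)$ on an interval.*

(b) *Let $s_0$ be a known, positive, even rational spectrum without real poles, such as a Lorentzian. Suppose that on an interval of positive frequencies*
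$$S(W)=s_0(W)H_{\rho_0}(W)+W^{-\beta}H_{\rho_1}(W),$$
*where $\rho_0,\rho_1\ge0$, $\rho_1\neq0$ and $0<\beta<2$. Then $S$ determines $\beta$, $\rho_0$ and $\rho_1$.*

*Proof.* (a) The resolvent identity gives the Nyquist-type formula $H_m=-W^{-1}\operatorname{Im}T(o,iW)$. Apply Theorem 1.

(b) The expression continues analytically to all $W>0$. Near zero it has the form $P_0(W^2)+W^{-\beta}P_1(W^2)$ with convergent power series. We have $P_1(0)>0$, because $T(x,0)>0$. The leading term determines $\beta$. The exponents $2k$ and $2k'-\beta$ never coincide, so both series are determined. Apply Theorem 1 to each. ∎

### B. Resolution for finite precision and bandwidth

Fix $W_0\ge0$, and let $2W_0+1\le\Omega\le\infty$. Let $\mathcal M$ be the set of positive measures of mass at most $1$. The worst-case error at precision $\varepsilon$ is
$$\mathcal R(\varepsilon,\Omega)=\sup\big\{\|\rho-\rho'\|_{\rm BL}:\ \rho,\rho'\in\mathcal M,\ |H_\rho-H_{\rho'}|\le\varepsilon\text{ on }[W_0,\Omega]\big\}.$$

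**Theorem 2.** *Put $\ell=\log(1/\varepsilon)$ and*
$$N=\frac{\ell}{\log(2+\ell/\sqrt\Omega)}.$$
*On every separated tree, and hence for almost every choice of lengths,*
$$cN^{-1/2}\le\mathcal R(\varepsilon,\Omega)\le CN^{-1/2}\qquad(0<\varepsilon\le\varepsilon_0).$$
*The constants $c,C,\varepsilon_0$ depend only on the tree and $W_0$. The lower bound holds on every tree.*

On a fixed band the error is thus of order $(\log\ell/\ell)^{1/2}$. With unlimited bandwidth it is of order $\ell^{-1/2}$. Among separated trees, branching changes only the constants.

*Proof of the upper bound.* Let $\sigma=\rho-\rho'$ and $h=F_o[\sigma]\prod_{\text{stems}}\Pi_j$. Then $|h(z)|\le Ce^{C|z|^{1/2}}$ everywhere. On the band, (6) gives $|h(iW)|\le C\varepsilon e^{C\sqrt W}$.

Put $\Omega'=\min(\Omega,c_1\ell^2)$ with $c_1$ small. Then $|h|\le e^{-\ell/2}$ on the segment $i[\Omega'/2,\Omega']$. Apply the two-constants theorem in the disc of radius $2\Omega'$ slit along this segment. For $|z|\le\Omega'$, the harmonic measure of the slit is at least an absolute constant. If $c_1$ is small enough, it follows that $|h|\le e^{-c\ell}$ for $|z|\le\Omega'$.

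Let $K=c_2N$ with $c_2$ small. If $K^2\le\Omega'$, we already have $|h|\le e^{-K}$ for $|z|\le K^2$. Otherwise, the three-circles theorem with radii $\Omega'$, $K^2$ and $4K^2$ gives
$$\max_{|z|\le K^2}\log|h|\le-\frac{c\ell}{\log(4K^2/\Omega')}+CK\le-cN+CK\le-K.$$
Here we used $\log(4K^2/\Omega')\le C\log(2+\ell/\sqrt\Omega)$, with $C$ independent of $c_2\le1$. Proposition 5 now applies.

*Proof of the lower bound.* Take a terminal stick of length $L$. Let $x$ be the distance from its tip, and put $\delta=\min(1,L/4)$.

By Bernstein's theorem [15], the best uniform approximation of $t^{1/4}$ on $[0,1]$ by polynomials of degree less than $n$ has error at least $cn^{-1/2}$. By duality, there is a signed measure $\sigma_0$ on $[0,\delta]$ of total variation $1$ with
$$\int x^{4k}\,d\sigma_0=0\quad(0\le k<n),\qquad\int x\,d\sigma_0\ge cn^{-1/2}.$$

We use the transformation operator for a constant potential [16]. It is an operator $\mathcal V$ on $C[0,\delta]$, equal to the identity plus a Volterra operator with smooth real kernel, such that
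$$\mathcal V\cosh(x\sqrt w)=\cosh(x\sqrt{2+w})\qquad(w\in\mathbb C).$$
Since $\mathcal V$ is invertible, we can define $\sigma$ by $\int\mathcal V\varphi\,d\sigma=c_3\int\varphi\,d\sigma_0$. Choose $c_3>0$, independent of $n$, so that $\sigma$ has total variation at most $1$. Testing with the smooth function $\mathcal Vx$, extended by a constant to the rest of the tree, gives
$$\|\sigma\|_{\rm BL}\ge cn^{-1/2}. \tag{17}$$

For $z=iW$ put $r=\sqrt2\,|q|$. Then $(q\pm p)^2=2\pm r^2$, so
$$|\cosh qx|^2=\mathcal V\Big(\frac{\cosh rx+\cos rx}2\Big)=\mathcal V\sum_{k\ge0}\frac{(rx)^{4k}}{(4k)!}.$$
On this stick $T(x)=T(\text{tip})\cosh qx$, and $|T(\text{tip})|^2\le Ce^{-Lr}$ by (3). For $t\ge1$, the terms with $k\ge n$ sum to at most $t^{-4n}e^{tr\delta}$. Choosing $t=2+n/r$ gives
$$|H_\sigma(W)|\le Ce^{-Lr/2}(2+n/r)^{-2n}. \tag{18}$$

On the band, $r\le2\sqrt\Omega$. Also $\log(2+N/\sqrt\Omega)\ge c\log(2+\ell/\sqrt\Omega)$. So (18) is at most $\varepsilon$ when $n=\lceil C_1N\rceil$ with $C_1$ large. The positive and negative parts $\sigma_\pm$ belong to $\mathcal M$, and (17) finishes the proof. ∎

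### C. Recordings of finite duration

With white Gaussian sources, the soma potential is the centered stationary Gaussian process with covariance
$$R_\rho(t)=\frac1{2\pi}\int_{\mathbb R}H_\rho(W)e^{iWt}\,dW .$$

**Theorem 3.** *On a separated tree, suppose that this process is observed exactly on $[0,D]$. For large $D$,*
$$\frac c{\sqrt{\log D}}\le\inf_{\hat\rho}\ \sup_{\rho\in\mathcal M}\mathbb E\|\hat\rho-\rho\|_{\rm BL}\le\frac C{\sqrt{\log D}},$$
*where the infimum is over all estimators.*

*Proof.* For $|\operatorname{Re}z|\le1/2$, the energy identity gives $|Y|\ge B|1+z|$. Hence $|T|\le C/|1+z|$ in this strip. Shifting the contour gives $|R_\rho(t)|\le Ce^{-|t|/2}$ uniformly on $\mathcal M$. Put
$$\hat R(t)=\frac2D\int_0^{D/2}V(o,t')V(o,t'+t)\,dt',\qquad\hat H(W)=2\int_0^{\log D}\hat R(t)\cos Wt\,dt .$$
The Gaussian fourth-moment formula gives $\operatorname{Var}\hat R(t)\le C/D$. Therefore
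$$\mathbb E\|\hat H-H_\rho\|_\infty\le CD^{-1/2}\log D .$$

Choose $\hat\rho\in\mathcal M$ to minimize $\|H_{\hat\rho}-\hat H\|_\infty$ within $1/D$. A countable family with dense spectra makes this choice measurable. By Markov's inequality, $\|H_{\hat\rho}-H_\rho\|_\infty\le D^{-1/4}$ outside an event of probability at most $CD^{-1/4}\log D$. Theorem 2 with $\Omega=\infty$ gives the upper bound.

For the lower bound we use Le Cam's two-point method with matched moments, as in mixture estimation [17]. Take $\sigma$ from (17) and (18) with $n=\lceil\log D\rceil$, and put $\rho_\pm=(\delta_o+\sigma_\pm)/2$. Both spectra are at least $c/(1+W^2)$. Their covariance operators $\mathsf C_\pm$ on $[0,D]$ therefore dominate that of a fixed Ornstein–Uhlenbeck process. The Cameron–Martin norm of that process is at most a constant times the $H^1(0,D)$ norm, uniformly for $D\ge1$. Consequently
$$\begin{aligned}\|\mathsf C_+^{-1/2}(\mathsf C_+-\mathsf C_-)\mathsf C_+^{-1/2}\|_{\rm HS}^2&\le C\|R_\sigma(t-t')\|^2_{H^1\otimes H^1}\\&\le CD\int(1+W^2)^2H_\sigma^2\,dW\le CD\,16^{-n}.\end{aligned}$$
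This tends to zero. Once it is small, it bounds the relative entropy of the two Gaussian laws, so their total variation distance also tends to zero. Every estimator then has expected error at least $c\|\rho_+-\rho_-\|_{\rm BL}\ge cn^{-1/2}$ under one of the two laws. ∎

### D. Correlated versus uncorrelated inputs

Consider the input model of [1], with homogeneous source distribution $\rho_*m$, where $\rho_*>0$, and constant pairwise coherence $\gamma\in[0,1]$. Since $A1=1$, we have $\int T\,dm=1/(1+z)$. The PSD transfer function is therefore
$$H=(1-\gamma)\rho_*H_m+\frac{\gamma\rho_*^2}{1+W^2}. \tag{19}$$

**Theorem 4.**

(a) *On any tree, let $\lambda$ be the eigenvalue of a mode that is not silent. There is a real measure $\nu^\lambda$ with $|\nu^\lambda|\le C_\lambda m$ and*
$$H_{\nu^\lambda}(W)=\frac1{\lambda^2+W^2}.$$

(b) *Every tree has a constant $c>0$ such that, whenever $\gamma\rho_*\le c(1-\gamma)$, the function (19) equals $H_\rho$ at all frequencies for some positive measure $\rho$.*

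(c) *For the ball and stick neuron the conclusion of (b) holds for every $\gamma\in[0,1]$. With the stick conductance normalized to $1$,*
$$\nu^1=B^2\delta_o+\big(2B\cosh\sqrt2x+\sqrt2\sinh\sqrt2x\big)\,dx . \tag{20}$$

*Proof.* (a) With sums over the stems, put
$$d=B+\sum_jg_jd_j=\frac{Y(z)-Y(\zeta)}{z-\zeta},\qquad \nu(\zeta)=B^2\delta_o+B\sum_jg_j\nu_j(\zeta)+\sum_{i,j}g_ig_j\eta_{ji}(\zeta).$$
Lemma 3 gives $F_o[\nu(\zeta)]=d\tilde d$.

The modal expansion $1/Y=\sum_k\phi_k(o)^2/(\lambda_k+z)$ has a pole at $-\lambda$. So $Y$ is holomorphic there and $Y(-\lambda)=0$. Average $\nu(\zeta)$ over a small circle about $-\lambda$ that avoids $-\Sigma$. By the mean value property, the averaged measure has
$$F_o=\frac{Y\tilde Y}{\lambda^2-z^2}.$$
Its real part is the required $\nu^\lambda$.

(b) The constant mode has $\lambda=1$. Take $\rho=(1-\gamma)\rho_*m+\gamma\rho_*^2\nu^1$, which is positive under the stated condition.

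(c) Apply (9) with $\zeta=-1$, so that $\psi^\zeta=1$, and with
$$\chi=\tfrac12\cosh\sqrt2x+\tfrac B{\sqrt2}\sinh\sqrt2x .$$
Then $\Phi(L_e)=0$. Since $y_e=(1+z)d_e$, we have $\Phi(0)=B(d_e+\tilde d_e)+d_e\tilde d_e$. The density $2\chi'$ is the one in (20), and adding the somatic mass $B^2$ gives $F_o=d\tilde d$. This measure is positive. ∎

## IV. Discussion

### A. Summary of main findings

For independent sources of known spectrum on a known, uniformly passive tree, silent modes are the only obstruction to locating the sources from the somatic PSD. Such modes occur in idealized morphologies, for instance whenever two sister branches are identical. They are absent for almost every choice of lengths. On separated trees, Theorems 2 and 3 give the exact order of the attainable accuracy, and it is the same as for a single stick.

### B. Origin of noise

The three parts of the hypothesis in [1] have different standing. Given independence and the absence of silent modes, homogeneity and the source exponent are determined by an exact spectrum, within the model of the Corollary. This holds even on top of a synaptic background of known spectral shape and unknown location.

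Independence itself cannot be inferred from the somatic PSD when the source distribution is free. On the ball and stick neuron, the independent sources (20) reproduce the spectrum of perfectly correlated homogeneous input at every frequency. The ambiguity noted in [1] for exponents thus extends to the whole curve.

Theorem 3 also shows that no method can uniformly recover fine spatial detail without extremely long recordings. Prior information changes this. If $\rho$ lies in a fixed finite-dimensional linear family, such as one density per stick, and there is no silent mode, then the injectivity in Theorem 1 implies Lipschitz stability. We have not estimated how the constants grow with the size of the tree.

### C. Passive approximation

The uniqueness statement survives for spatially uniform, linearized active conductances. Replace $1+z$ on both the soma and the sticks by a real rational admittance $\mathfrak y(z)$ with $\mathfrak y(z)=z+O(1)$ at infinity. Assume the stability condition that, for $\operatorname{Re}z\ge0$, $\mathfrak y$ has no poles and takes no values in $(-\infty,0]$.

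**Proposition 6.** *If the passive tree has no silent mode, then for such a known membrane $H_\rho$ on any frequency interval still determines $\rho$.*

*Proof.* We follow the proof of Theorem 1, with $\psi_e(x,z)$ replaced by $\psi_e(x,\mathfrak y(z)-1)$. The singularities of this function lie in $\operatorname{Re}z<0$, and those of its reflection lie in $\operatorname{Re}z>0$. Let $P$ be the set of finite poles of $\mathfrak y$. Away from $\pm P$, the terms in (16) again have disjoint poles, so each is holomorphic there.

Near a point of $P$, $F_e$ is polynomially bounded in $r$ on the curves $|\mathfrak y-1|=r$, for good radii $r$. It therefore has at most a pole. It tends to zero along a path on which $\mathfrak y\to+\infty$, so the singularity is removable. Evenness handles $-P$.

At infinity, use circles whose distance from $\Sigma$ exceeds a large constant. These exist by the counting bound. As before, $F_e$ is a polynomial that tends to zero on the imaginary axis, so $F_e=0$.

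For large real $W$, identity (10) and Lemma 4(a) hold with $q=\sqrt{\mathfrak y(iW)}$ and $p=\bar q$. The values $2\operatorname{Re}q$ cover a half-line. So the entire function $f^*$ of exponential type is bounded on the positive real axis as well as on the closed left half-plane. By the Phragmén–Lindelöf theorem in the two remaining quadrants, it is constant. The induction proceeds unchanged. ∎

### D. Concluding remarks

We have not proved the sharp rates for active membranes, and we have not treated nonuniform membranes or an unknown morphology. The argument also depends on the absence of loops, since it assigns each pole to one sister branch. Whether one electrode can locate the noise sources in a network with loops, such as neurons coupled by several gap junctions, remains open.

## References

1. K. H. Pettersen, H. Lindén, T. Tetzlaff and G. T. Einevoll, On $1/f^\alpha$ power laws originating from linear neuronal cable theory, arXiv:1305.2332 (2013).
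2. K. Diba, H. A. Lester and C. Koch, Intrinsic noise in cultured hippocampal neurons: experiment and modeling, *J. Neurosci.* **24**, 9723 (2004).
3. C. Bédard and A. Destexhe, A modified cable formalism for modeling neuronal membranes at high frequencies, *Biophys. J.* **94**, 1133 (2008).
4. W. Rall, Branching dendritic trees and motoneuron membrane resistivity, *Exp. Neurol.* **1**, 491 (1959).
5. H. C. Tuckwell and J. B. Walsh, Random currents through nerve membranes, *Biol. Cybern.* **49**, 99 (1983).
6. A. Manwani and C. Koch, Detecting and estimating signals in noisy cable structures, I, *Neural Comput.* **11**, 1797 (1999).
7. S. Avdonin and J. Bell, Determining a distributed conductance parameter for a neuronal cable model defined on a tree graph, *Inverse Probl. Imaging* **9**, 645 (2015).
8. L. Baudouin and M. Yamamoto, Inverse problem on a tree-shaped network, arXiv:1407.5566 (2014).
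9. G. Bao, S.-N. Chow, P. Li and H. Zhou, An inverse random source problem for the Helmholtz equation, *Math. Comp.* **83**, 215 (2014).
10. P. Mickan and T. Hohage, Hölder-logarithmic stability and convergence rates for an inverse random source problem, arXiv:2602.20822 (2026).
11. Q. Lü and Y. Wang, Stability estimates for the inverse recovery of drift and diffusion point sources in stochastic parabolic equations, arXiv:2609.14009 (2026).
12. A. Feizmohammadi, Reconstruction of 1-D evolution equations and their initial data from one passive measurement, arXiv:2501.10590 (2025).
13. R. Dáger and E. Zuazua, Spectral boundary controllability of networks of strings, *C. R. Math.* **334**, 545 (2002); *Wave Propagation, Observation and Control in 1-d Flexible Multi-structures* (Springer, 2006).
14. L. Hörmander, Generators for some rings of analytic functions, *Bull. Amer. Math. Soc.* **73**, 943 (1967).
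15. S. N. Bernstein, Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés, *Izv. Akad. Nauk SSSR Ser. Mat.* **2**, 169 (1938).
16. V. A. Marchenko, *Sturm–Liouville Operators and Applications* (Birkhäuser, 1986), Ch. 1.
17. Y. Wu and P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments, *Ann. Statist.* **48**, 1981 (2020).
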